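\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\langle M\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Op}{\mathop{\bigstar}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{One Proof for the Sum, Max and Min Lifts of Path-Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Debauche, Della Rossa and Jungers proved that the $T$-sum, max and min lifts of a path-complete graph are valid for every template of Lyapunov functions closed under the corresponding operation. Their proof treats the three lifts in turn. We replace the three verifications by one chain of inequalities, obtained by combining functions over the \emph{edges} of the initial graph. We also derive the known converse statements from one explicit nonlinear system, of dimension one more than the number of nodes. For the sum, this converse assumes that the graph to be simulated is strongly connected. Finally, the same chain gives the valid lifts for copositive norms and positive linear systems, without convex duality.
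\end{abstract}

\section{Introduction}

We consider discrete-time switching systems
\begin{equation}\label{eq:system}
x(k+1)~=~f_{\sigma(k)}(x(k)),
\end{equation}
where $f_1,\dots,f_M:\R^n\to\R^n$ are continuous and the signal $\sigma$ is arbitrary. In the framework of Ahmadi et al.~\cite{AJPR}, a stability criterion for~\eqref{eq:system} consists of a labeled graph, which lists inequalities between several Lyapunov functions, and a \emph{template}, from which these functions are drawn. One then wants to know when a solution for one graph guarantees a solution for another.

Philippe and Jungers~\cite{PJ} showed that this holds for all templates exactly when the first graph simulates the second. More comparisons become available when the template is closed under an operation. The main theorem of Debauche, Della Rossa and Jungers~\cite[Theorem~3]{DDJ}, which follows their preliminary work~\cite{ADHS}, expresses this through three graph constructions: the $T$-sum, max and min \emph{lifts}. The proof in~\cite{DDJ} consists of a computation for the sum, a second one for the maximum, and an appeal to analogy for the minimum. The max and min inequalities appear earlier, for quadratic functions, in~\cite[Proposition~III.1]{PAAJ}, where they are obtained from sublevel sets. Converse statements were later established in~\cite{HSCC22} for the minimum and the maximum, and in~\cite{HSCC23} for the sum.

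In this paper we prove the theorem of~\cite{DDJ}, in full, by a single computation. Each edge of a lifted graph comes from a family of edges of the initial graph. Once the functions are indexed by this family, the two sides of the required inequality can be compared term by term, whatever the operation. The original verifications are elementary and take a few lines each, so the gain is modest. Our computation rests on the same monotonicity and is not shorter than any one of them, but it replaces all three. The idea of passing through a family of edges has precedents. For conic combinations, the edge multipliers of~\cite[Theorem~IV.4]{PAAJ} play this role, and the same pattern underlies the lifting of relations in~\cite{Barr,HJ}.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:lifts} proves the main theorem, and then treats the three converses together (for a strongly connected second graph in the case of the sum). Section~\ref{sec:positive} applies the computation to positive linear systems. The proof of the main theorem, in Section~\ref{sec:validity}, uses no external result and nothing that comes after it.

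\medskip
\noindent{\bf Notation:} We write $\M:=\{1,\dots,M\}$, and $\cC^0_+(\R^n,\R)$ for the continuous, positive definite and radially unbounded functions. Inequalities between functions are pointwise, and those between vectors are componentwise. The indicator function of a set $Y$ is $\one_Y$. Elements of multisets are always counted with multiplicity.

\section{Preliminaries}\label{sec:prelim}

The definitions below are those of~\cite{DDJ}. A \emph{graph} on $\M$ is a pair $\cG=(S,E)$ with $S$ finite and $E\subseteq S\times S\times\M$. The edge $(a,b,i)$ has \emph{tail} $a$, \emph{head} $b$ and \emph{label} $i$.

\begin{defn}[Path-completeness and admissibility]
The graph $\cG$ is \emph{path-complete} if every finite word on $\M$ is the sequence of labels of a path. A family $(V_s)_{s\in S}$ in $\cC^0_+(\R^n,\R)$ is \emph{admissible} for $\cG$ and a system $F=(f_1,\dots,f_M)$ if
\begin{equation}\label{eq:adm}
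V_b\circ f_i~\le~V_a\qquad\text{for all }(a,b,i)\in E.
\end{equation}
\end{defn}

A \emph{template} is a union $\cV=\bigcup_n\cV_n$ with $\cV_n\subseteq\cC^0_+(\R^n,\R)$. It is \emph{closed} under a binary operation $\star$ if $U\star U'\in\cV_n$ whenever $U,U'\in\cV_n$.

\begin{defn}[Order relation and simulation]
Let $\cG=(S,E)$ and $\widetilde\cG=(\widetilde S,\widetilde E)$ be path-complete graphs on $\M$.
\begin{enumerate}
\item[(a)] We write $\cG\le_\cV\widetilde\cG$ if every continuous system, of any dimension, that has an admissible family in $\cV$ for $\cG$ also has one for $\widetilde\cG$.
\item[(b)] We say that $\cG$ \emph{simulates} $\widetilde\cG$ if there is a map $R:\widetilde S\to S$ such that $(R(s),R(t),i)\in E$ for all $(s,t,i)\in\widetilde E$.
\end{enumerate}
\end{defn}

\section{Lifts}\label{sec:lifts}

A \emph{lift} is a map $L$ on graphs that preserves path-completeness. It is \emph{valid with respect to} $\cV$ if $\cG\le_\cV L(\cG)$ for every path-complete $\cG$.

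\begin{defn}[$T$-sum, max and min lifts]\label{def:lifts}
Let $\cG=(S,E)$ be a graph and $T\ge1$ an integer.
\begin{enumerate}
\item[(a)] The nodes of $\cG^{\oplus T}$ are the multisets of $T$ elements of $S$. The triple $(P,Q,i)$ is an edge if there is a multiset of $T$ edges of $\cG$ labeled $i$ whose tails form $P$ and whose heads form $Q$.
\item[(b)] The nodes of $\cG_{\max}$ are the nonempty subsets of $S$. The triple $(P,Q,i)$ is an edge if every $b\in Q$ has some $a\in P$ with $(a,b,i)\in E$.
\item[(c)] The nodes of $\cG_{\min}$ are the nonempty subsets of $S$. The triple $(P,Q,i)$ is an edge if every $a\in P$ has some $b\in Q$ with $(a,b,i)\in E$.
\end{enumerate}
\end{defn}

These are lifts: the map $s\mapsto\{s,\dots,s\}$, respectively $s\mapsto\{s\}$, sends each path of $\cG$ to a path with the same labels. In the rest of this section, $\star$ is addition, pointwise maximum or pointwise minimum, and $\cG_\star$ is $\cG^{\oplus T}$, $\cG_{\max}$ or $\cG_{\min}$ accordingly. We write $\Op$ for $\star$ applied to a nonempty finite family.

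\subsection{Validity of the lifts}\label{sec:validity}

\begin{thm}[Theorem 3 in \cite{DDJ}]\label{thm:main}
For every $T\ge1$, the $T$-sum (resp.\ max, min) lift is valid with respect to every template closed under addition (resp.\ pointwise maximum, pointwise minimum).
\end{thm}

\begin{proof}
Let $(V_s)_{s\in S}$ in $\cV$ be admissible for $\cG$ and $F$. For each node $P$ of $\cG_\star$, put
\begin{equation}\label{eq:W}
W_P~:=~\Op_{a\in P}V_a,
\end{equation}
which lies in $\cV$ by closure. Given an edge $(P,Q,i)$ of $\cG_\star$, let $H$ consist of the $T$ edges that define it (sum), or of all edges labeled $i$ from $P$ to $Q$ (max, min). Then $H$ is nonempty and
\begin{equation}\label{eq:chain}
W_Q\circ f_i~\le~\Op_{(a,b,i)\in H}V_b\circ f_i~\le~\Op_{(a,b,i)\in H}V_a~\le~W_P .
\end{equation}
The middle step is~\eqref{eq:adm}, because $\star$ is nondecreasing in each argument. By Definition~\ref{def:lifts}, the first step is an equality for the sum and the max, and the last is an equality for the sum and the min. The remaining step says that discarding terms can only lower a maximum and raise a minimum. Hence $(W_P)$ is admissible for $\cG_\star$ and $F$.
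\end{proof}

The proof applies to every path-complete graph. In particular, the standing assumptions of strong connectivity and minimality in~\cite[Assumption~1]{DDJ} are not needed.

\begin{exmp}
Take the graph with edges $(a,b,1)$, $(b,a,1)$, $(a,a,2)$, $(b,b,2)$, and let $P=Q=\{a,b\}$. For each label $i$, and in all three lifts (with $T=2$), $H$ is the pair of edges labeled $i$. So~\eqref{eq:chain} gives $(V_a\star V_b)\circ f_i\le V_a\star V_b$ for $i=1,2$, and $V_a\star V_b$ is a common Lyapunov function. This covers Examples~2 and~3 of~\cite{DDJ} together.\hfill$\triangle$
\end{exmp}

\subsection{The converse}

The next statement says that the lifts account for every comparison that follows from the closure property alone. It is due to~\cite{HSCC22} for the maximum and the minimum, and to~\cite{HSCC23} for the sum. We follow the strategy of~\cite{PJ}, which is to build from $\cG$ a system on which the unwanted inequalities fail. Allowing this system to be nonlinear lets one formula serve for all three operations.

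We use Hall's theorem~\cite{Hall}, and claim no novelty for its use in this setting. It states that a bipartite graph with $T$ vertices on each side has a perfect matching if every set $Z$ of vertices on one given side has at least $|Z|$ neighbors.

\begin{thm}\label{thm:converse}
Let $\cG$ and $\widetilde\cG$ be path-complete graphs on $\M$. If $\star$ is addition, assume that $\widetilde\cG$ is strongly connected. The following are equivalent:
\begin{enumerate}
\item[(1)] $\cG_\star$ simulates $\widetilde\cG$ (for some $T\ge1$, if $\star$ is addition).
\item[(2)] $\cG\le_\cV\widetilde\cG$ for every template $\cV$ closed under $\star$.
\end{enumerate}
\end{thm}

\begin{proof}
$(1)\Rightarrow(2)$. If $R$ is a simulation and $(W_P)$ is the family~\eqref{eq:W}, then $(W_{R(s)})_{s\in\widetilde S}$ is admissible for $\widetilde\cG$ by Theorem~\ref{thm:main} and its proof.

$(2)\Rightarrow(1)$. Index the coordinates of $\R^n$, $n=|S|+1$, by $S\cup\{o\}$ with $o\notin S$. With $\|\cdot\|$ the maximum norm, define, for $s\in S$ and $b\in S\cup\{o\}$,
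\[
V_s(x):=|x_s|+\|x\|,\qquad
f_i(x)_b:=\min\Big(\{\|x\|\}\cup\{|x_a|:(a,b,i)\in E\}\Big).
\]
The $V_s$ are norms and the $f_i$ are continuous. Since $f_i(x)_o=\|x\|$, we have $\|f_i(x)\|=\|x\|$, and~\eqref{eq:adm} follows.

Let $\cV_n$ consist of the functions $W_P$ in~\eqref{eq:W}, where $P$ ranges over the nonempty finite multisets (sum) or subsets (max, min) of $S$. Put $\cV_m=\cC^0_+(\R^m,\R)$ for $m\ne n$. This template is closed under $\star$, so (2) provides a family $(W_{R(s)})_{s\in\widetilde S}$ admissible for $\widetilde\cG$. We show that $R$ is a simulation.

Fix $(s,t,i)\in\widetilde E$ and write $P=R(s)$, $Q=R(t)$. For $Y\subseteq S$, let $N(Y)$ be the set of tails of the edges of $\cG$ with label $i$ and head in $Y$. Let $x$ be the indicator vector of $N(Y)\cup\{o\}$. Then $\|x\|=1$, and $f_i(x)_b=1$ for all $b\in Y$. Therefore
\begin{equation}\label{eq:test}
\Op_{b\in Q}\big(1+\one_Y(b)\big)~\le~W_Q(f_i(x))~\le~W_P(x)~=~\Op_{a\in P}\big(1+\one_{N(Y)}(a)\big).
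\end{equation}
This inequality forces $(P,Q,i)$ to be an edge of $\cG_\star$.
\begin{itemize}
\item For the max, taking $Y=\{b\}$ shows that $P$ meets $N(\{b\})$ for each $b\in Q$.
\item For the min, taking $Y=Q$ shows that $P\subseteq N(Q)$.
\item For the sum, taking $Y=\emptyset$ gives $|Q|\le|P|$. This holds along every edge of the strongly connected graph $\widetilde\cG$, so all the $R(s)$ have the same size $T$. Subtracting $T$ in~\eqref{eq:test}, we see that $P$ has at least as many elements in $N(Y)$ as $Q$ has in $Y$, for every $Y$. This is Hall's condition for matching the $T$ elements of $Q$ with those of $P$ along edges labeled $i$. A perfect matching is the multiset required in Definition~\ref{def:lifts}(a).\qedhere
\end{itemize}
\end{proof}

\begin{rem}
The system above is nonlinear, so the proof gives no converse restricted to linear systems or to a prescribed template. For quadratic functions and invertible linear systems, the converse for the sum is false~\cite[Corollary~II.3]{JJ}.\hfill$\triangle$
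\end{rem}

\begin{rem}
The outer steps of~\eqref{eq:chain} distinguish the max from the min, and some such distinction is unavoidable. Take the path-complete graph with edges $(a,a,1)$, $(a,b,1)$, $(b,a,2)$, $(b,b,2)$. In $\cG_{\max}$, the node $\{a,b\}$ has a loop for each label. In $\cG_{\min}$, a node with a loop labeled $1$ cannot contain $b$, and a node with a loop labeled $2$ cannot contain $a$. Thus $\cG_{\min}$ does not simulate $\cG_{\max}$. By Theorem~\ref{thm:converse}, the max lift fails to be valid for some template closed under minimum.\hfill$\triangle$
\end{rem}

\section{Application to Positive Switching Systems}\label{sec:positive}

Let now $f_i(x)=A_ix$ with nonnegative matrices $A_i$, and impose~\eqref{eq:adm} on the cone $\R^n_{\ge0}$. A vector $v\in\R^n_{>0}$ defines the \emph{primal} copositive norm $x\mapsto v^\top x$ and the \emph{dual} copositive norm $x\mapsto\max_jx_j/v_j$. If each node $s$ carries the norm defined by $v_s$, the inequality of the edge $(a,b,i)$ becomes
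\begin{equation}\label{eq:cop}
A_i^\top v_b\le v_a\quad\text{(primal)},\qquad\qquad A_iv_a\le v_b\quad\text{(dual)}.
\end{equation}
For the first, evaluate at the basis vectors. For the second, evaluate at $x=v_a$, and note conversely that $x\le(\max_jx_j/(v_a)_j)\,v_a$.

Primal norms are not closed under minimum, and dual norms are not closed under addition. For this reason the following result is derived in~\cite{DDJ} with the help of inverse summation and convex duality; the primal case has a direct proof in~\cite{ADHS}. Here it suffices to run~\eqref{eq:chain} on the vectors $v_s$.

\begin{cor}[Theorems 5 and 6 in \cite{DDJ}]
Consider nonnegative matrices $A_1,\dots,A_M$, a path-complete graph $\cG$ and $T\ge1$. If $\cG$ has an admissible family of primal copositive norms, then so do $\cG^{\oplus T}$ and $\cG_{\min}$. If $\cG$ has an admissible family of dual copositive norms, then so do $\cG^{\oplus T}$ and $\cG_{\max}$.
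\end{cor}

\begin{proof}
Let $\star$ now act on vectors, as addition for $\cG^{\oplus T}$ and as the componentwise minimum for both other lifts. Put $w_P:=\Op_{a\in P}v_a\in\R^n_{>0}$. For a lifted edge $(P,Q,i)$, take $H$ as in the proof of Theorem~\ref{thm:main}. In the primal and dual cases respectively,
\[
A_i^\top w_Q~\le\Op_{(a,b,i)\in H}A_i^\top v_b~\le\Op_{(a,b,i)\in H}v_a~=~w_P,
\qquad
A_iw_P~\le\Op_{(a,b,i)\in H}A_iv_a~\le\Op_{(a,b,i)\in H}v_b~=~w_Q.
\]
In each chain, the first step holds by linearity for the sum, and for the minimum because a nonnegative matrix preserves the order. The second step is~\eqref{eq:cop}, and the equality is Definition~\ref{def:lifts}.
\end{proof}

\section{Conclusion}

The validity of the sum, max and min lifts reduces to the chain~\eqref{eq:chain}, which also handles copositive norms for positive linear systems. The converses, with strong connectivity in the case of the sum, reduce to the test inequality~\eqref{eq:test}. Lifts that depend on the dynamics, such as the composition lift of~\cite{DDJ,JJ}, are outside the scope of these arguments.

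\begin{thebibliography}{99}

\bibitem{AJPR}
A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo and M.~Roozbehani.
Joint spectral radius and path-complete graph Lyapunov functions.
\emph{SIAM Journal on Control and Optimization}, 52(1):687--717, 2014.

\bibitem{Barr}
M.~Barr.
Relational algebras.
In \emph{Reports of the Midwest Category Seminar IV}, Lecture Notes in Mathematics 137, Springer, 1970.

\bibitem{DDJ}
V.~Debauche, M.~Della Rossa and R.~M. Jungers.
Comparison of path-complete Lyapunov functions via template-dependent lifts.
arXiv:2110.13474, October 2021.

\bibitem{ADHS}
V.~Debauche, M.~Della Rossa and R.~M. Jungers.
Template-dependent lifts for path-complete stability criteria and application to positive switching systems.
In \emph{IFAC Conference on Analysis and Design of Hybrid Systems}, 2021.

\bibitem{HSCC22}
V.~Debauche, M.~Della Rossa and R.~M. Jungers.
Necessary and sufficient conditions for template-dependent ordering of path-complete Lyapunov methods.
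In \emph{Hybrid Systems: Computation and Control}, 2022. doi:10.1145/3501710.3519539.

\bibitem{HSCC23}
V.~Debauche, M.~Della Rossa and R.~M. Jungers.
Characterization of the ordering of path-complete stability certificates with addition-closed templates.
In \emph{Hybrid Systems: Computation and Control}, 2023. doi:10.1145/3575870.3587114.

\bibitem{Hall}
P.~Hall.
On representatives of subsets.
\emph{Journal of the London Mathematical Society}, 10:26--30, 1935.

\bibitem{HJ}
J.~Hughes and B.~Jacobs.
Simulations in coalgebra.
\emph{Theoretical Computer Science}, 327:71--108, 2004.

\bibitem{JJ}
W.~Jongeneel and R.~M. Jungers.
Ordering and refining path-complete Lyapunov functions through composition lifts.
arXiv:2503.18189, 2025.

\bibitem{PAAJ}
M.~Philippe, N.~Athanasopoulos, D.~Angeli and R.~M. Jungers.
On path-complete Lyapunov functions: geometry and comparison.
\emph{IEEE Transactions on Automatic Control}, 64(5), 2019. arXiv:1712.00381.

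\bibitem{PJ}
M.~Philippe and R.~M. Jungers.
A complete characterization of the ordering of path-complete methods.
In \emph{Hybrid Systems: Computation and Control}, 2019.

\end{thebibliography}

\end{document}
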